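# On the Price of Shuffling for Non-Convex Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A data loader usually orders the training examples without knowing the stepsize or the target accuracy. For non-convex smooth sums of $n$ functions, sampling with replacement (SGD) has the better guarantee at low accuracy, and random reshuffling (RR) has the better one at high accuracy. We ask whether some other order is as good as both.

We prove that none is, and we determine the trade-off up to logarithms. If an arbitrary random order is at most $A$ times slower than SGD and at most $B$ times slower than RR at every accuracy, then $AB=\tilde\Omega(n)$. Shuffling $K$ copies of the dataset together attains this whole curve. The best compromise therefore loses a factor $\tilde\Theta(\sqrt n)$, where earlier guarantees lose $n$ or more. We also give an order that never loses more than a constant factor to SGD and eventually beats it. Its advantage starts at accuracy about $\sigma^2/n^3$, and no such order can start earlier.

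## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big]\tag{1}$$

with $L$-smooth, possibly non-convex components, and the method

$$x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t),\qquad t=0,\dots,T-1.\tag{2}$$

The sequence $(i_t)$ is the *data order*. Let $\sigma^2$ bound the variance of the gradients, let $F_0$ bound the initial gap, and put $\delta=LF_0/T$. With a tuned stepsize, the two standard random orders bring the mean squared gradient norm down to constant multiples of

$$\mathrm{SGD}(\delta):=\delta+\sigma\sqrt\delta,\qquad \mathrm{RR}(\delta):=n\delta+(\sqrt n\,\sigma\delta)^{2/3}\tag{3}$$

(Ghadimi & Lan, 2013; Mishchenko et al., 2020). Neither bound dominates the other. They cross at accuracy $\varepsilon\approx\sigma^2/n$.

Koloskova, Doikov, Stich and Jaggi (2024) analysed (2) for arbitrary orders, which need not consist of permutations. Their bound depends on how balanced the order is over windows of length $\tau\approx1/(L\gamma)$, the *effective correlation time*. Each stepsize thus tests the order at its own time scale, and an order chosen without knowledge of the stepsize has to pass all these tests. This raises a question:

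> Is there one data order that is as good as SGD and as good as RR at every accuracy? If not, how close can an order come?

We say that an order has *slowdowns* $(A,B)$ if its tuned error is at most $\mathrm{SGD}(A\delta)$ and at most $\mathrm{RR}(B\delta)$ for all problem parameters. Our contributions are the following (see Table 1).

- Every order, random or deterministic, satisfies $AB=\tilde\Omega(n)$ once $T\ge n^3$.
- Shuffling a pool of $K\le n^2$ copies of the data gives $A=\tilde O(n/\sqrt K)$ and $B=\tilde O(\sqrt K)$. This matches the lower bound along the entire curve.
- A pool of about $n^2\ln^3 n$ copies satisfies the SGD bound, up to a constant, at every stepsize, and improves on it when $L\gamma\ll 1/(n^3\ln^3n)$. The exponent $3$ is optimal.

| Order | Slowdown $A$ against SGD | Slowdown $B$ against RR |
|---|---|---|
| SGD | $O(1)$ | no bound uniform in $T$ |
| Random Reshuffling | $O(n)$ | $O(1)$ |
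| Incremental Gradient, Single Shuffle | $O(n)$ | $O(\sqrt n)$ |
| **Pooled Shuffle, $K\le n^2$ copies** | $\tilde O(n/\sqrt K)$ | $\tilde O(\sqrt K)$ |
| **Any order** | $A$ | $\tilde\Omega(n/A)$ |

*Table 1. The first three rows follow from (3) and Koloskova et al. (2024). The last two are proved here. Tildes hide powers of $\ln n$.*

## 2 Related work

**Practical observations.** Shuffling is often faster than independent sampling in experiments (Bottou, 2009). Shuffling several copies of a dataset together is not a new sampler: it is the balanced bootstrap of Davison et al. (1986), and it idealises data pipelines that repeat before they shuffle. Existing theory can treat it as RR on $nK$ functions. This gives only $A=O(nK)$ and $B=O(K)$, and so shows no benefit from pooling.

**Theoretical guarantees.** The non-convex rate of RR is due to Mishchenko et al. (2020) and Nguyen et al. (2021). For smooth *convex* components, Z. Liu (2026) proved that RR itself dominates SGD for all $\gamma\lesssim1/L$, so our trade-off does not arise there. On quadratics, RR can lose to SGD (De Sa, 2020), and X. Liu (2026) found the stepsize scale up to which its expected update is no worse. Lower bounds for shuffling have mostly concerned convex or Polyak–Łojasiewicz objectives (Safran & Shamir, 2020; Cha et al., 2023). The survey of Emmanouilidis (2026) lists none specific to RR in the smooth non-convex case.

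**Arbitrary orderings.** Mohtashami et al. (2022) and Lu et al. (2022a) gave upper bounds for general orders. The closest work is Koloskova et al. (2024), whose setting we adopt. Orders that look at gradients, such as GraB (Lu et al., 2022b), lie outside our model. We know of no earlier result that relates the performance of one arbitrary order at different accuracies.

**Techniques.** Iterates that memorise past samples appear in lower bounds for stochastic convex optimization (Koren et al., 2022; Schliserman et al., 2025). Drori and Shamir (2020) build non-convex instances around a prescribed SGD trajectory. We use both ideas, together with a dyadic martingale approximation in the spirit of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005). Our upper bound combines the biased-SGD inequality of Ajalloeian and Stich (2020) with the periods of length $1/(L\gamma)$ of Koloskova et al. (2024).

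## 3 The Algorithm

An *order* is a random sequence $(i_0,\dots,i_{T-1})$ in $[n]$. Its law is arbitrary and may depend on $n$ and $T$. It does not depend on the functions, on their parameters or on the stepsize. Without this restriction one could simply choose between SGD and RR.

**Example 3.1 (SGD).** The indices are independent and uniform.

**Example 3.2 (Epoch-based orders).** The sequence is a concatenation of permutations of $[n]$, with any joint law. This includes RR, Single Shuffle and Incremental Gradient.

**Example 3.3 (Pooled Shuffle).** Time is divided into *rounds* of $nK$ steps. Each round is an independent, uniformly random arrangement of a pool holding $K$ copies of every index. The case $K=1$ is RR, and SGD is the limit $K\to\infty$.

## 4 Assumptions

Throughout, $n\ge4$ and $\Lambda:=\ln n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

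**Assumption 4.1.** Every $\nabla f_i$ is $L$-Lipschitz, $f(x_0)-\inf f\le F_0$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. The dimension is finite but unrestricted.

### 4.1 Quantifying the data orders

For a given order, define

$$\mathcal E_\gamma:=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2,\qquad \mathcal E:=\inf_{\gamma>0}\mathcal E_\gamma,$$

where the supremum runs over all instances that satisfy Assumption 4.1. The stepsize is thus tuned to the law of the order and to $L,\sigma,F_0,T$.

**Definition 4.2 (Slowdowns).** $A$ and $B$ are the smallest numbers in $[1,\infty]$ such that, for all $L,\sigma,F_0>0$,

$$\mathcal E\le \mathrm{SGD}(A\delta)\qquad\text{and}\qquad \mathcal E\le\mathrm{RR}(B\delta).$$

In other words, $T$ steps with this order are as good as the guarantee for $T/A$ steps of SGD and for $T/B$ steps of RR.

### 4.2 Comparison to the prior quantities

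Let $\mathcal F_t$ be generated by $i_0,\dots,i_{t-1}$. We use the *imbalance* of a window and its *forecast*:

$$D_{t,s}:=\sum_{t'=t}^{t+s-1}\Big(e_{i_{t'}}-\frac{\mathbf 1}{n}\Big)\in\mathbb R^n,\qquad P_{t,s}:=\mathbb E[D_{t+s,s}\mid\mathcal F_t].$$

The sequence correlation $\sigma_\tau^2$ of Koloskova et al. (2024) bounds conditional second moments of $\sum_iD_{t,s}(i)\nabla f_i(x)$ for $s\le\tau$. The forecast keeps only the part of the imbalance that is known $s$ steps before the window opens. It matters also when $s$ is much larger than $\tau$.

### 4.3 Our observation: balance makes an order predictable

**Informal explanation.** Suppose that an order keeps all counts within about $\sqrt K$ of their mean. This costs a factor $\sqrt K$ against RR. Such an order must undo its imbalances within about $nK$ steps, so its future frequencies have a predictable relative bias $1/\sqrt K$.

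A non-convex objective can turn this bias into a gradient of size $\sigma/\sqrt K$. To do so, it must move the iterate to a region where the noise is aligned with the forecast. By smoothness, that region is about $\sigma/L$ away. In $nK$ steps, a gradient of this size moves the iterate by $\gamma n\sqrt K\sigma$. The forecast can therefore be exploited when $L\gamma\gtrsim1/(n\sqrt K)$. At this threshold, the damage $\sigma^2/K$ exceeds the SGD term $L\gamma\sigma^2$ by a factor $n/\sqrt K$. The two losses multiply to $n$.

## 5 Main theorems

**Theorem 5.1 (Pooled Shuffle).** Let $1\le K\le n^4$ and $T\ge1$.

(a) For $\gamma\le1/L$,
$$\mathcal E_\gamma\le C\bigg(\frac{F_0}{\gamma T}+\Big(1+\frac{n\Lambda^{3/2}}{\sqrt K}\Big)L\gamma\sigma^2\bigg).$$

(b) For $\gamma\le 1/(80Ln\sqrt{K\Lambda})$,
$$\mathcal E_\gamma\le C\Big(\frac{F_0}{\gamma T}+L\gamma\sigma^2\min\{1,L\gamma nK\}\Big).$$

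Consequently $A=O(1+n\Lambda^{3/2}/\sqrt K)$ and $B=O(\sqrt{K\Lambda})$.

Part (b) allows stepsizes of order $1/(Ln\sqrt{K\Lambda})$, although a round lasts $nK$ steps. This is what improves $B$ from $K$ to about $\sqrt K$.

**Theorem 5.2 (Every order).** Let $T\ge n^3$, take any order, and set

$$S:=\max\Big\{n,\ \frac{n^3}{A^2\Lambda^{14}}\Big\}.$$

For all $L,\sigma,F_0>0$ and $\gamma\le2/L$,

$$\mathcal E_\gamma\ge c\Big(\min\Big\{LF_0,\frac{F_0}{\gamma T}\Big\}+L\gamma\sigma^2\min\{1,L\gamma S\}\Big),\tag{4}$$

while $\mathcal E_\gamma\ge2LF_0$ for $\gamma\geq 2/L$. Consequently

$$AB\ \ge\ \frac{c\,n}{\Lambda^7}.$$

Complete proofs are in Appendices A and B. Bound (4) has the form of Theorem 5.1(b) with $S$ in place of $nK$. An order that stays within a factor $A$ of SGD is thus at least as noisy as a pool of about $(n/A)^2$ copies.

### 5.1 Implications for the Special Cases

**The best compromise.** With $K=\lceil n\Lambda\rceil$, both slowdowns are $O(\sqrt n\,\Lambda)$. For $T\ge n^3$, every order has $\max\{A,B\}\ge c\sqrt n/\Lambda^{7/2}$. Shuffling about $n$ epochs together is therefore minimax optimal up to logarithms.

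**Orders that dominate SGD.** With $K=\lceil n^2\Lambda^3\rceil$, the two parts of Theorem 5.1 combine to

$$\mathcal E_\gamma\le C\Big(\frac{F_0}{\gamma T}+L\gamma\sigma^2\min\{1,L\gamma n^3\Lambda^3\}\Big)\qquad\text{for all }\gamma\le 1/L.$$

This never exceeds a constant times the SGD bound, and it gives the rate $T^{-2/3}$ for large $T$.

Conversely, let $A=O(1)$ and $T\geq n^3$, so that $S=\tilde\Omega(n^3)$. Minimising the bounds of Theorem 5.2 over $\gamma$ gives $\mathcal E\ge c\min\{LF_0,\mathrm{SGD}(\delta)\}$ whenever $\sigma\sqrt\delta\ge\sigma^2/S$. Apart from the trivial guarantee $O(LF_0)$, such an order gains nothing over SGD until the accuracy reaches $\tilde O(\sigma^2/n^3)$. RR starts to gain at $\sigma^2/n$.

**Epoch-based orders, Ex. 3.2.** Here $D_{t,s}$ is the difference of the imbalances of two epoch prefixes, so $\|D_{t,s}\|^2\le n$. For $T\ge n^3$, Lemma B.4 then forces $A\ge cn/\Lambda^7$. No way of choosing the permutations approaches the $\sqrt n$ compromise.

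### 5.2 Random Reshuffling

Koloskova et al. (2024) asked whether the factor $n$ in the first term of $\mathrm{RR}(\delta)$ can be dropped while the second term is kept. Theorem 5.2 excludes this for every order. Indeed, the weighted AM–GM inequality gives $(\sqrt n\sigma\delta)^{2/3}\le\mathrm{SGD}(\sqrt n\,\delta)$. A rate $O(\delta+(\sqrt n\sigma\delta)^{2/3})$ would thus mean $A=O(\sqrt n)$ and $B=O(1)$, which is impossible for large $n$.

## 6 Conclusion

On non-convex smooth sums, long-run balance of a data order has to be paid for at larger stepsizes. The optimal trade-off is $AB=\tilde\Theta(n)$, and Pooled Shuffle attains it. These are worst-case results for constant stepsizes and the averaged squared gradient norm. The hard instances have dimension $O(nT)$, and we have not optimised the logarithms. Fixed dimension and stepsize schedules remain open.

## A Proofs for Pooled Shuffle

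In both appendices, $\theta:=L\gamma$. In this one we write $R=nK$, $H=1+\ln R\in[\Lambda,6\Lambda]$, $g_t=\nabla f(x_t)$ and $\xi_i=\nabla f_i-\nabla f$.

Before step $t$, the pool holds $m_t=R-(t\bmod R)$ items. Let $p_t(i)$ be the fraction of them equal to $i$. This is the law of $i_t$ given $\mathcal F_t$. Put

$$\beta_t=\sum_ip_t(i)\xi_i(x_t),\qquad v_t=\sum_ip_t(i)\|\xi_i(x_t)\|^2.$$

The sum of $1/m_t$ over a round is at most $H$.

### A.1 Useful inequalities

We use Theorem 4 of Hoeffding (1963): for a sample from a finite list of reals, the expectation of a continuous convex function of the sample sum is no larger without replacement than with replacement. Variance and Chernoff bounds for independent samples therefore apply.

**Lemma A.1.**

1. If $z_1,\dots,z_n$ are fixed vectors with sum zero, then $\mathbb E\|\sum_ip_t(i)z_i\|^2\le\frac1{nm_t}\sum_i\|z_i\|^2$.
2. $\mathbb E\|\beta_t\|^2\le n\sigma^2/m_t$ and $\mathbb Ev_t\le(2+n\Lambda/m_t)\sigma^2$.
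3. $\Pr\big(\|p_t-\mathbf 1/n\|_1^2>4n/m_t\big)\le e^{-n}$.

*Proof.* The remaining items are a sample of size $m_t$ without replacement. Claim 1 is the variance bound, applied to each coordinate.

By Cauchy–Schwarz, $\|\beta_t\|^2\le n\sigma^2\|p_t-\mathbf 1/n\|^2$. Claim 1 with $z_i=e_i-\mathbf 1/n$ gives the first bound in claim 2. Next, $v_t\le n\sigma^2\max_ip_t(i)$, and

$$\exp\big(\mathbb E\max_i m_tp_t(i)\big)\le\sum_i\mathbb Ee^{m_tp_t(i)}\le n\,e^{(e-1)m_t/n}.$$

This gives the second bound.

For each sign vector $\omega$, Hoeffding's inequality gives $\Pr(\langle\omega,p_t-\mathbf 1/n\rangle>\sqrt{4n/m_t})\le e^{-2n}$. A union bound over the $2^n$ sign vectors proves claim 3. ∎

The next lemma is a standard epoch estimate, stated for an arbitrary block of steps.

**Lemma A.2.** Let $\theta\ell\le1/8$ and $\Sigma_k=\sum_{t=a}^{a+k-1}\xi_{i_t}(x_a)$. For any indices,

$$\sum_{t=a}^{a+\ell-1}\|g_t\|^2\le3\ell\|g_a\|^2+8\theta^2\sum_{k<\ell}\|\Sigma_k\|^2,\tag{5}$$

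$$\sum_{t=a}^{a+\ell-1}\|g_t\|^2\le\frac{7(f(x_a)-f(x_{a+\ell}))}{\gamma}+\frac{7\|\Sigma_\ell\|^2}{\ell}+36\theta^2\sum_{k<\ell}\|\Sigma_k\|^2.\tag{6}$$

*Proof.* Let $\Delta=\frac{L^2}\ell\sum_{k<\ell}\|x_{a+k}-x_a\|^2$ and $Q=\frac1\ell\sum_{k<\ell}\|\Sigma_k\|^2$. By smoothness, for $k\le\ell$,

$$x_{a+k}-x_a=-\gamma(kg_a+\Sigma_k+r_k),\qquad\|r_k\|\le\ell\sqrt\Delta.$$

Hence $\Delta\le3\theta^2(\ell^2\|g_a\|^2+Q+\ell^2\Delta)$, which gives $\Delta\le\|g_a\|^2/16+4\theta^2Q$. The left side of (5) is at most $2\ell\|g_a\|^2+2\ell\Delta$, so (5) follows.

The whole block is one gradient step of size $\gamma\ell\le1/L$ with error $(\Sigma_\ell+r_\ell)/\ell$. Therefore

$$\frac{f(x_a)-f(x_{a+\ell})}{\gamma\ell}\ge\frac{\|g_a\|^2}2-\frac{\|\Sigma_\ell\|^2}{\ell^2}-\Delta\ge\frac7{16}\|g_a\|^2-\frac{\|\Sigma_\ell\|^2}{\ell^2}-4\theta^2Q.$$

Multiply by $7\ell$ and combine with (5) to get (6). ∎

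### A.2 Proof of Theorem 5.1

We start with (b). Its stepsize condition implies

$$\theta^2nRH\le c_0:=10^{-3}.\tag{7}$$

Let $\tau=\lfloor1/(8\theta)\rfloor$. Split each round into $\lceil R/\tau\rceil$ *periods* whose lengths differ by at most one.

Suppose first that $T\le\min\{R,\tau\}$. Apply (5) with $a=0$ and $\ell=T$, using $\|g_0\|^2\le2LF_0$ and $\mathbb E\|\Sigma_k\|^2\le k\sigma^2$. The error is at most $6LF_0+8\theta^2\min\{R,\tau\}\sigma^2$. This proves (b), since $LF_0\le F_0/(\gamma T)$.

Otherwise, extend the run to the end of the current period. This at most doubles $T$, so we may assume that the run consists of whole periods.

**Short rounds, $R\le\tau$.** Each period is a round, so $\Sigma_R=0$ and $\mathbb E\|\Sigma_k\|^2\le R\sigma^2$. Summing (6) gives the error bound $7F_0/(\gamma T)+36\theta^2R\sigma^2$. This case does not use (7). For $K=1$ it recovers the RR rate in (3) for our error measure.

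**Long rounds, $R>\tau$.** Now $\theta R>1/8$. Together with (7), this gives $\theta nH\le8c_0$ and $K\ge H$. Each period has length $\ell\in[1/(32\theta),1/(8\theta)]$. If it starts at time $a$, then $m_a\ge\ell$, so $\mathbb Ev_a\le3\sigma^2$ by Lemma A.1.

Given $\mathcal F_a$, the period samples without replacement from the remaining pool. Thus $\mathbb E[\|\Sigma_k\|^2\mid\mathcal F_a]\le k^2\|\beta_a\|^2+kv_a$, and (6) becomes

$$\sum_{t=a}^{a+\ell-1}\mathbb E\|g_t\|^2\le\frac{7\,\mathbb E[f(x_a)-f(x_{a+\ell})]}\gamma+8\ell\,\mathbb E\|\beta_a\|^2+24\sigma^2.\tag{8}$$

It remains to bound the bias. Fix one round, or the executed part of the last round, and let $\bar x$ be its starting point. With $t$ ranging over its steps, put

$$G=\sum_t\mathbb E\|g_t\|^2,\qquad W=L^2\max_t\mathbb E\|x_t-\bar x\|^2.$$

Since $\beta_t=\sum_i(p_t(i)-1/n)\nabla f_i(x_t)$, we have

$$\|\beta_t\|\le\Big\|\sum_ip_t(i)\xi_i(\bar x)\Big\|+L\|p_t-\mathbf 1/n\|_1\|x_t-\bar x\|.$$

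The point $\bar x$ is independent of this round's shuffle, so claim 1 of Lemma A.1 controls the first term. Claim 3 controls the second. On its exceptional event we use $\|\beta_t\|^2\le n\sigma^2$. As $m_t\le n^5$,

$$\mathbb E\|\beta_t\|^2\le\frac{2\sigma^2+8nW}{m_t}+ne^{-n}\sigma^2\le\frac{C\sigma^2+8nW}{m_t}.\tag{9}$$

Each stochastic gradient is $g_t+\beta_t$ plus a martingale difference with conditional second moment at most $v_t$. Also $\sum_t\mathbb Ev_t\le(2R+n\Lambda H)\sigma^2\le3RH\sigma^2$. Therefore

$$W\le3\theta^2\Big(RG+R\sum_t\mathbb E\|\beta_t\|^2+\sum_t\mathbb Ev_t\Big)\le3\theta^2RH\Big(\frac GH+C\sigma^2+8nW\Big).$$

By (7), the last term can be absorbed, which gives $nW\le4c_0(G/H+C\sigma^2)$. Then (9) yields

$$\mathbb E\|\beta_t\|^2\le\frac{C\sigma^2+32c_0G/H}{m_t}.$$

Insert this into (8) and sum over the periods of the round. The ratios $\ell/m_a$ are at most $1$, and their sum is at most $H$. The bias terms therefore contribute $C\sigma^2$ per period, plus $256c_0G\le G/2$ in total. Absorb $G/2$ on the left and sum over all rounds. There are at most $32\theta T$ periods, so the error is at most $14F_0/(\gamma T)+C\theta\sigma^2$. This proves (b).

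**Large stepsizes.** For $\theta\le1$, smoothness gives

$$\mathbb E[f(x_{t+1})\mid\mathcal F_t]\le f(x_t)-\frac\gamma2\|g_t\|^2+\frac\gamma2\|\beta_t\|^2+\frac{\gamma\theta}2v_t.$$

The sequence $1/m_t$ increases within each round, so its average over $t<T$ is at most $H/R$. By claim 2 of Lemma A.1,

$$\mathcal E_\gamma\le\frac{2F_0}{\gamma T}+\frac{H\sigma^2}K+\theta\sigma^2\Big(2+\frac{H\Lambda}K\Big).$$

If $\theta>1/(80n\sqrt{K\Lambda})$, both $H/K$ and $\theta H\Lambda/K$ are at most $C\theta n\Lambda^{3/2}/\sqrt K$, which proves (a). For smaller $\theta$, (a) follows from (b).

**Tuning.** Let $a_K=1+n\Lambda^{3/2}/\sqrt K$. Minimising (a) and (b) over their stepsize ranges gives

$$\mathcal E\le C\big(\delta+\sigma\sqrt{a_K\delta}\big),\qquad\mathcal E\le C\big(n\sqrt{K\Lambda}\,\delta+(\sqrt{nK}\,\sigma\delta)^{2/3}\big).$$

These are the claimed bounds on $A$ and $B$. ∎

## B Proofs for arbitrary orders

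We first show that an order with small $A$ is hard to forecast (Lemmas B.2 and B.3). We then show that the imbalance of such an order grows at least like a random walk (Lemma B.4).

### B.1 Elementary instances

**Lemma B.1.** For every order:

1. $\mathcal E_\gamma\ge\min\{LF_0,F_0/(2\gamma T)\}$, and $\mathcal E_\gamma\ge2LF_0$ if $\theta\ge2$.
2. For $1\le s<T$, $\ \displaystyle\mathcal E_\gamma\ge\frac{\theta^2\sigma^2}{(2+\theta s)^2}\cdot\frac1T\sum_{t<T-s}\mathbb E\|D_{t,s}\|^2$.

*Proof.* For claim 1, take identical components on $\mathbb R$. Let $g^2$ be the stated minimum, let $f'(x)$ be $Lx$ clipped to $[-g,g]$, and start at $g/L+\gamma gT$. The gap is $g^2/(2L)+\gamma Tg^2\le F_0$, and every iterate has gradient $g$. If $\theta\ge2$, take $f(x)=Lx^2/2$ with gap $F_0$. Then $|x_t|$ never decreases.

For claim 2, take $f_i(x)=\frac L2\|x\|^2+\sigma\langle e_i-\mathbf 1/n,x\rangle$ and $x_0=0$. Then $\nabla f(x)=Lx$ and

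$$\gamma\sigma D_{t,s}=x_t-x_{t+s}-\theta\sum_{t'=t}^{t+s-1}x_{t'}.$$

Apply Minkowski's inequality in $L^2$, jointly over $t$ and the order. ∎

### B.2 Main Lemma

**Lemma B.2.** Let $1\le m\le n$ and $1\le s\le\min\{n^3,T/2\}$ be integers. Let $\mathcal W$ be the set of vectors in $\{0,\pm1\}^n$ with at most $m$ nonzero entries. For $0\le t\le T-2s$, let $\omega_t\in\mathcal W$ be $\mathcal F_t$-measurable, and put $X_t=\langle\omega_t,D_{t+s,s}\rangle$. Then, for every $z>0$,

$$\pi:=\frac1T\sum_{t=0}^{T-2s}\Pr(|X_t|\ge z)\le C\bigg(\frac{A\Lambda}z+\frac s{z^{3/2}}\sqrt{\frac{A\Lambda m}n}\bigg).$$

*Proof.* Since $\pi\le1$ and $|X_t|\le2s$, we may assume $1\le z\le2s$. Put $b=z/(8s)\in[1/(8s),1/4]$. For absolute constants $L_0\ge4$ and $C_0$ determined below, consider the parameters

$$L=L_0,\qquad\sigma^2=C_0m/n,\qquad F_0=2\Lambda bT/s.$$

We will show that

$$\mathcal E_\gamma\ge cb^2\pi\quad\text{for every }\gamma>0.\tag{10}$$

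Definition 4.2 then gives $b^2\pi\le C\big(A\Lambda b/s+\sqrt{A\Lambda bm/(ns)}\big)$, which is the claim.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/5,\infty)$. Put $\eta=1/(8\max|\chi'|)<1/56$. On any Euclidean space, let $\psi(y)=\chi(\|y\|^2)$. This bump equals $1$ with zero gradient for $\|y\|\le1/4$, and its support lies in $\|y\|<1/2$. Its first two derivatives are bounded independently of the dimension.

If $\gamma\ge1/2$ or $\gamma\le\Lambda/(\eta bs)$, then (10) follows from claim 1 of Lemma B.1. So we assume

$$\gamma<1/2,\qquad\gamma\eta bs>\Lambda.\tag{11}$$

In particular, $\gamma s>224\Lambda$.

Some residue class $t_1<\dots<t_J$ modulo $2s$ in $[0,T-2s]$ satisfies

$$\sum_j\Pr(|X_{t_j}|\ge z)\ge\frac{\pi T}{2s}.\tag{12}$$

The intervals $[t_j,t_j+2s)$ are disjoint, so $J\le T/(2s)$.

**The instance.** Choose unit vectors $\phi(\omega)\in\mathbb R^{20n}$, for $\omega\in\mathcal W$, with pairwise inner products at most $1/2$. Normalised random sign vectors have this property with positive probability, because $9^ne^{-20n/8}<1$.

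The variable is $x=(w,y,u)$, and $x_0=0$. Here $w=(\alpha,r)\in\mathbb R\times\mathbb R^{T\times n}$ consists of a clock and a tape, $y=(y_1,\dots,y_J)$ has blocks in $\mathbb R^{20n}$, and $u\in\mathbb R$. Let $\nu=1/(ns)$, $q_1=\gamma\nu$ and $q_2=\gamma q_1$. The component $f_i$ is the sum of four terms.

1. The *recorder* writes the past indices on the tape. It is
$$V(\alpha)-q_1^2\sum_{t=0}^{T-1}\psi\Big(\frac\alpha{q_1}-t\Big)\sin\frac{r_{t,i}}{q_1},$$
where $V(0)=0$ and $V'(\alpha)=-\min\{\nu,Tq_1+\nu-\alpha\}$. Under this term alone, step $t$ moves the clock from $tq_1$ to $(t+1)q_1$ and changes $r_{t,i_t}$ from $0$ to $q_2$. Let $w(\iota)$ be the state reached after a history $\iota$ of length at most $T$. Distinct histories give states at distance at least $q_2$.

2. The *trigger* reads the tape at time $t_j$ and gives $y_j$ a small push. It is
$$-q_2^2\sum_{j=1}^J\sum_{\iota\in[n]^{t_j}}\psi\Big(\frac{w-w(\iota)}{q_2}\Big)\sin\frac{\langle y_j,\phi(\omega_{t_j}(\iota))\rangle}{q_2}.$$
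On histories of probability zero, we define $\omega_{t_j}$ arbitrarily.

3. The *amplifier* enlarges this push. It is $\sum_jU(\|y_j\|)$, where $U(0)=0$, $U'=-\mu$ and $\mu(\rho)=\min\{\rho,b,1-\rho\}$.

4. The *reader* aligns the noise with the latest vector $\omega_{t_j}$. Call $Y(\omega^1,\dots,\omega^j)=(\phi(\omega^1),\dots,\phi(\omega^j),0,\dots,0)$ a *node*. Distinct nodes are at distance at least $1$. With $\bar\omega(i)=\omega(i)-\frac1n\sum_k\omega(k)$, the reader is
$$\frac{u^2}2+\eta\sin u\sum_{j=1}^J\ \sum_{\omega^1,\dots,\omega^j\in\mathcal W}\bar\omega^j(i)\,\psi\big(y-Y(\omega^1,\dots,\omega^j)\big).$$

**Checking Assumption 4.1.** In each of the three sums of bumps, the summands have disjoint supports and Hessians of norm $O(1)$. The function $V$ is $1$-smooth. So is the amplifier, because $\mu$ is $1$-Lipschitz and $\mu(0)=0$. Hence every $f_i$ is $L_0$-smooth for an absolute constant $L_0$.

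Only the bumps of the recorder and of the reader depend on $i$. The former have gradients of norm $O(q_1)$, and $q_1^2\le1/n$. At any point, the latter have gradients of norm $O(|\bar\omega(i)|)$ for a single $\omega\in\mathcal W$ that does not depend on $i$. Since $\frac1n\sum_i\bar\omega(i)^2\le m/n$, the variance is at most $C_0m/n$ everywhere.

The bumps of the reader average to zero over $i$, so they are absent from $f$. We have $f(0)=0$, $V\ge-T\nu^2$, $U\ge-b$ and $q_1^2+q_2^2\le\nu^2\le b/(2s)$. The gap is thus at most $(T+1)\nu^2+Jb\le2bT/s\le F_0$.

**The trajectory.** Fix a realisation of the order and write $\phi_j=\phi(\omega_{t_j})$. The $w$-gradient of the trigger vanishes at every $w(\iota)$, so $w_t=w(i_0,\dots,i_{t-1})$ for all $t$. Consequently the trigger acts only at the times $t_j$, and at time $t_j$ only on $y_j$.

We show by induction that $y_j=\rho_j\phi_j$ with $\rho_j\in[0,1]$ at all times. Suppose that $y$ has this form and lies in the support of the bump at a node $Y$. Every vector $\phi(\omega)\ne\phi_j$ is at distance at least $\sqrt3/2$ from the segment $[0,1]\phi_j$. Hence the block $Y_j$ is $0$ or $\phi_j$, whichever is closer to $y_j$. By $|\bar\omega(i)|\le2$ and the choice of $\eta$, the $y_j$-gradient of the reader is a multiple of $\phi_j$ with norm at most $\frac12\min\{\rho_j,1-\rho_j\}$. Outside all the supports it is zero.

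It follows that $\rho_j=0$ up to time $t_j$, and $\rho_j=\gamma q_2$ at time $t_j+1$. Afterwards its update is

$$\rho^+=\rho+\gamma\mu(\rho)+\gamma\zeta\min\{\rho,1-\rho\}\qquad\text{for some }|\zeta|\le\tfrac12.$$

This gives $\rho^+\le\rho+\frac32\gamma(1-\rho)\le1$. It also gives

$$\rho^+\ge\min\{(1+\gamma/2)\rho,\ b\}.\tag{13}$$

Indeed, for $\rho\le b$ we have $\mu(\rho)=\rho$. For $b\le\rho\le1/2$ we have $\rho^+\ge(1-\gamma/2)\rho+\gamma b\ge b$. For $\rho\ge1/2$ we have $\rho^+\ge3\rho/4\ge b$. This completes the induction.

The initial push is $\gamma q_2=\gamma^3\nu\ge n^{-13}$, because $\gamma\ge1/s$ and $s\le n^3$. Moreover $(1+\gamma/2)^{s/4}\ge e^{\gamma s/16}\ge n^{13}$. By (13), at all times $t\in[t_j+s/2,\,t_j+2s)$ we have $\rho_k\ge b$ for $k\le j$, and $\rho_k=0$ for $k>j$. At these times the trigger is inactive, so

$$\|\nabla f(x_t)\|^2\ge u_t^2+\sum_{k\le j}\mu(\rho_k)^2.\tag{14}$$

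Finally, $|u_{t+1}-(1-\gamma)u_t|\le2\gamma\eta$ at every step. Hence $|u_t|\le2\eta$ and $|u_{t+1}-u_t|\le\gamma$.

**A large $X_{t_j}$ forces large gradients.** We claim that

$$|X_{t_j}|\ge z\quad\Longrightarrow\quad\sum_{t=t_j}^{t_j+2s-1}\|\nabla f(x_t)\|^2\ge\eta^2b^2s.\tag{15}$$

This is clear if $\|\nabla f(x_t)\|\ge b$ throughout $[t_j+s/2,\,t_j+s]$. Otherwise, at some time in this interval, (14) and $\rho_k\ge b$ force $\mu(\rho_k)=1-\rho_k$ for all $k\le j$, and $\sum_{k\le j}(1-\rho_k)^2<b^2$. So $y$ is within distance $b\le1/4$ of the node $Y(\omega_{t_1},\dots,\omega_{t_j})$. There the bump is flat, and each $1-\rho_k$ is multiplied by $1-\gamma$ at every step. Thus $y$ stays there until the next trigger.

Let $a=t_j+s$, $I=[a,a+s)$ and $\omega=\omega_{t_j}$. For $t\in I$ we now have

$$u_{t+1}=u_t-\gamma u_t-\gamma\eta\,\bar\omega(i_t)\cos u_t.$$

Sum this over $I$. Using $\sum_{t\in I}\bar\omega(i_t)=X_{t_j}$ and $1-\cos u\le|u|$, we get

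$$8\eta bs\le\eta|X_{t_j}|\le\frac{|u_a|+|u_{a+s}|}\gamma+2\sum_{t\in I}|u_t|.$$

Let $k=\lceil\eta bs\rceil$. By (11), $\gamma k\ge1$ and $k\le2\eta bs\le s$. Compare $u_a$ with the first $k$ values in $I$, and $u_{a+s}$ with the last $k$ values. This bounds each of $|u_a|$ and $|u_{a+s}|$ by $\gamma k+\frac1k\sum_{t\in I}|u_t|$. Therefore

$$8\eta bs\le4\eta bs+4\sum_{t\in I}|u_t|.$$

By Cauchy–Schwarz, $\sum_{t\in I}u_t^2\ge\eta^2b^2s$. With (14), this proves (15).

Combining (12) and (15) gives $\mathcal E_\gamma\ge\eta^2b^2\pi/2$, which is (10). ∎

### B.3 Forecasts are small

The tail in Lemma B.2 is too heavy for a useful second-moment bound, so we measure forecasts with the Huber function. For $\lambda>0$, let $h(x)=x^2/(2\lambda)$ if $|x|\le\lambda$, and $h(x)=|x|-\lambda/2$ otherwise. For $v\in\mathbb R^n$, put $\mathcal H(v)=\sum_ih(v(i))$. We need three facts:

$$|x|-\frac\lambda2\le h(x)\le\min\Big\{|x|,\frac{x^2}{2\lambda}\Big\},\tag{16}$$

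$$\mathcal H(v_1+\dots+v_k)\le k\sum_j\mathcal H(v_j),\tag{17}$$

$$\mathbb E\,\mathcal H\Big(\sum_jN_j\Big)\le2\sum_j\mathbb E\,\mathcal H(N_j)\quad\text{for martingale differences }N_j.\tag{18}$$

The first is immediate. The second follows from convexity and $h(kx)\le k^2h(x)$. For the third, note that $|h'(x+y)-h'(x)|\le2h'(|y|)$. Integration gives $h(x+y)\le h(x)+h'(x)y+2h(y)$, and the linear term has zero mean when $y$ is the next martingale difference.

**Lemma B.3.** For $\lambda\ge1/72$ and $1\le s\le\min\{n^3,T/2\}$,

$$\frac1T\sum_{t=0}^{T-2s}\mathbb E\,\mathcal H(P_{t,s})\le C\kappa(s),\qquad\text{where }\ \kappa(s):=A\Lambda^3+s\Lambda^{3/2}\sqrt{\frac A{n\lambda}}.$$

*Proof.* Fix $m$. Let $\omega_t$ hold the signs of the $m$ entries of $P_{t,s}$ with the largest absolute values, and zeros elsewhere. The $m$-th largest absolute value is at most $\langle\omega_t,P_{t,s}\rangle/m=\mathbb E[X_t\mid\mathcal F_t]/m$. By Jensen's inequality, this entry contributes at most

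$$\mathbb E\,h(X_t/m)=\int_0^{2s}\min\{v/\lambda,1\}\Pr(|X_t|\ge mv)\,dv$$

to $\mathbb E\,\mathcal H(P_{t,s})$. Sum over $t$ and divide by $T$. By Lemma B.2, the result is at most

$$\frac Cm\int_0^{2s}\min\{v/\lambda,1\}\bigg(\frac{A\Lambda}v+\frac s{v^{3/2}}\sqrt{\frac{A\Lambda}n}\bigg)dv\le\frac Cm\bigg(A\Lambda^2+s\sqrt{\frac{A\Lambda}{n\lambda}}\bigg).$$

Summing over $m=1,\dots,n$ completes the proof. ∎

### B.4 An order with small forecasts is unbalanced

We use Theorem 3.1 of Burkholder (1973): if $Z=\sum_jN_j$ is a finite sum of real martingale differences, then $v\Pr\big((\sum_jN_j^2)^{1/2}>v\big)\le3\,\mathbb E|Z|$ for all $v>0$.

**Lemma B.4.** There is an absolute constant $c_1\in(0,1/8]$ with the following property. Let $T\ge n^3$, and let $s\geq1$ be a power of two with $s\le S':=\max\{n/2,\ c_1n^3/(A^2\Lambda^{14})\}$. Then

$$\frac1T\sum_{t<T-s}\mathbb E\|D_{t,s}\|^2\ge cs.$$

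*Proof.* Note that $s\le n^3/8\le T/8$. The counts in a window are nonnegative integers with sum $s$, so $\|D_{t,s}\|^2\ge s-s^2/n$. This settles the case $s\le n/2$.

Otherwise write $s=Ms_0$, where $s_0$ is the power of two in $(n/4,n/2]$. Put

$$\lambda=\frac{\sqrt M}{72},\qquad\epsilon_0=\frac{A\Lambda^7\sqrt M}n\le2\sqrt{c_1}.$$

Choose $a$ uniformly from $\{s,\dots,T-s-1\}$, independently of the order. There are at least $T/2$ choices. We write $\bar{\mathbb E}$ for the expectation over both $a$ and the order. All conditional expectations and martingales below are taken for fixed $a$. It suffices to show that $D=D_{a,s}$ satisfies $\bar{\mathbb E}\|D\|^2\ge cs$.

For a dyadic subinterval $I=[t,t+\ell)$ of $[a,a+s)$, put $D_I=D_{t,\ell}$ and $P_I=\mathbb E[D_I\mid\mathcal F_{t-\ell}]$. For each fixed position of $I$ relative to $a$, Lemma B.3 gives

$$\bar{\mathbb E}\,\mathcal H(P_I)\le C\kappa(\ell).\tag{19}$$

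Call the $M$ dyadic subintervals of length $s_0$ *leaves*. For a leaf $I=[t,t+s_0)$, put $Q_I=\mathbb E[D_I\mid\mathcal F_t]$. We will compare $D$ with the martingale sum

$$Z=\sum_{\text{leaves }I}(D_I-Q_I).$$

**The predictable part of a leaf.** We have

$$Q_I=\mathbb E[D_{t,1}\mid\mathcal F_t]+\sum_{\ell=1,2,4,\dots,s_0/2}P_{[t+\ell,\,t+2\ell)}.$$

There are $O(\Lambda)$ terms, and the first has $\mathcal H\le2$ by (16). So (17) and (19) give

$$\bar{\mathbb E}\,\mathcal H(Q_I)\le C\Gamma,\qquad\Gamma:=A\Lambda^5+n\Lambda^{5/2}\sqrt{\frac A{n\lambda}}.\tag{20}$$

By the definitions of $\lambda$ and $\epsilon_0$,

$$\Lambda\Gamma\le C\sqrt{\epsilon_0}\,\frac n{\sqrt M}.\tag{21}$$

**$D$ is close to $Z$.** Let $I'$ and $I''$ be the halves of $I$. Telescoping over the dyadic lengths gives

$$D-Z=\sum_{|I|=s_0}(Q_I-P_I)+\sum_{\ell=2s_0,4s_0,\dots,s}\ \sum_{|I|=\ell}(P_{I'}+P_{I''}-P_I)+P_{[a,a+s)}.$$

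In both sums, the summand that belongs to $I=[t,t+\ell)$ is $\mathcal F_t$-measurable and has mean zero given $\mathcal F_{t-\ell}$. For each fixed length, the summands are therefore martingale differences. Apply (18) within each length and (17) across the $O(\Lambda)$ lengths. With (19)–(21), this gives

$$\bar{\mathbb E}\,\mathcal H(D-Z)\le C\Lambda\Big(M\Gamma+\sum_{\ell=s_0,2s_0,\dots,s}\frac s\ell\,\kappa(\ell)\Big)\le C\Lambda M\Gamma\le C\sqrt{\epsilon_0}\,n\sqrt M.$$

For small enough $c_1$, we conclude that

$$\bar{\mathbb E}\,\mathcal H(D-Z)\le n\lambda/8.\tag{22}$$

**$Z$ is large.** Choose also a coordinate $i$ uniformly at random. For a leaf $I$, the number $D_I(i)$ is an integer minus $s_0/n\in(1/4,1/2]$. Hence $|D_I(i)|\ge1/4$ always.

Since $h(1/8)\ge1/(16\sqrt M)$, Markov's inequality with (20) and (21) shows that $|Q_I(i)|>1/8$ has probability at most $C\sqrt{\epsilon_0}$. For small enough $c_1$, this is at most $1/4$. So with probability at least $1/2$, at least half of the $M$ increments of $Z(i)$ have absolute value at least $1/8$. On this event, the square root of the sum of their squares exceeds $\sqrt M/12$.

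Apply Burkholder's inequality for each $a$ and $i$, and average. This gives $\frac1n\sum_i\bar{\mathbb E}|Z(i)|\ge\sqrt M/72=\lambda$. By (16), $\bar{\mathbb E}\,\mathcal H(Z)\ge n\lambda/2$.

Finally, (17) gives $\mathcal H(Z)\le2\mathcal H(D)+2\mathcal H(D-Z)$. With (22), we get $\bar{\mathbb E}\,\mathcal H(D)\ge n\lambda/8$. Using (16) once more,

$$\bar{\mathbb E}\|D\|^2\ge2\lambda\,\bar{\mathbb E}\,\mathcal H(D)\ge n\lambda^2/4\ge cs.\qquad∎$$

### B.5 Proof of Theorem 5.2

Claim 1 of Lemma B.1 gives the first term of (4) and the statement for $\gamma\ge2/L$.

For $\theta\le2$, let $s$ be the largest power of two that does not exceed $\min\{2/\theta,S'\}$. Since $S'\ge c_1S$, claim 2 of Lemma B.1 and Lemma B.4 give

$$\mathcal E_\gamma\ge c\,\theta^2\sigma^2s\ge c\,\theta\sigma^2\min\{1,\theta S\}.$$

Averaging the two lower bounds proves (4).

To bound $B$, take $L=\sigma=1$ and $F_0=T/S^2$. Then $\delta=S^{-2}$, and $F_0\ge1/S$ because $T\ge n^3\ge S$. There are three ranges of stepsizes:

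- For $\gamma\le1/S$, the first term in the bracket of (4) is at least $1/S$.
- For $1/S\le\gamma\le2$, the second term is at least $1/S$.
- For $\gamma\ge2$, we have $\mathcal E_\gamma\ge2F_0\ge1/S$.

Hence

$$\frac cS\le\mathcal E\le\frac{nB}{S^2}+\Big(\frac{\sqrt n\,B}{S^2}\Big)^{2/3}.$$

It follows that $B\ge cS/n$ or $B\ge c\sqrt{S/n}$. Since $S\ge n$, in both cases

$$B\ge c\sqrt{S/n}\ge\frac{c\,n}{A\Lambda^7}.\qquad∎$$
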